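# POLICY REGIONS OF FINITE SEMI-MARKOV CONTROL MODELS WITH INCREASING ANALYTIC DISCOUNT RATE RECURSIONS

Claude

*Autonomous unpublished manuscript*

In a semi-Markov control model with recursive discount rates, the optimal control depends on the current rate. We ask when it changes only finitely many times as this rate runs over a compact interval of positive numbers. We consider finite state and control sets, transition laws that do not depend on the rate, and a time-homogeneous recursion $R(r,t)$ that is strictly increasing and analytic in the rate $r$, the analyticity being uniform in the sojourn time $t$. The rate is updated by the conditional mean of $R$ or, when the sojourn times take finitely many values, by $R$ itself. We prove that all such models with a given $R$ have finitely many policy regions if and only if the maps $R(\cdot,t)$ other than the identity have one and the same unique fixed point. No contraction is assumed. The classical argument by analyticity is not available: we give a two-state model that satisfies the condition and has a nowhere analytic value function. The proof uses quasi-analyticity instead.

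Keywords: semi-Markov processes, recursive discount rate, threshold policies, quasi-analytic functions

Classification: 90C40, 93E20, 26E10

## 1. INTRODUCTION

For a finite Markov decision process with a constant discount factor, the range of that factor splits into finitely many intervals, on each of which the optimal policies are the same. This goes back to Blackwell [2] and Smallwood [16]; see Feinberg and He [5], [6] for recent refinements. Related finiteness results give eventually stationary optimal policies for finite sums of discounted criteria [7] and for exponentially representable discounting [3]. They also hold in risk-sensitive control [12], [1], where a parameter is multiplied by a fixed constant at each step. In these works the parameter does not react to the controls, and the values are given by finite sums or convergent series. For general state-dependent discounting, existence theorems and optimality equations can be found in [17].

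García and González-Hernández [8], [9] introduced control models with recursive discount rates. In the semi-Markov control model (SMCM) of [9], the next rate is computed from the present rate $r_n$ and the sojourn time $\delta_{n+1}$, so the controller influences it through the sojourn law. With a time-homogeneous recursion, the update is

$$r_{n+1}=E[R(r_n,\delta_{n+1})\mid x_n,r_n,a_n] \tag{1}$$

in equation (1) of [9], and

$$r_{n+1}=R(r_n,\delta_{n+1}) \tag{2}$$

in its dynamic programming equation (31). The optimal controls obtained there are measurable functions of the state and the rate. We ask: *for which recursions $R$ is it always enough to compare the current rate with finitely many thresholds?*

We answer this for finite models whose transition law does not depend on the rate, and for strictly increasing, uniformly analytic recursions. The sojourn laws are arbitrary under (1) and finitely supported under (2). All such models have finitely many policy regions exactly when there is a rate $\theta$ that is the only fixed point of every map $R(\cdot,t)$ other than the identity (Theorems 4.3 and 5.2). Thus the controller may affect how fast the rate reverts, and may freeze it, but must not affect the level to which it reverts. The case $R(r,t)=r$ is the classical theorem. We know of no earlier result of this kind for a controlled recursion.

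The main difficulty is sufficiency. With $z=r-\theta$, the rate follows random compositions of maps such as $z/2$, $z/(1+z)$ and $z^2$, and the value of a fixed policy can then be nowhere analytic. We show that near $\theta$ it is a geometrically convergent series of functions holomorphic on slowly shrinking domains, and that such a sum cannot oscillate. This type of representation comes from Tougeron's description of multisummable functions [18], developed in [4], [15]. That theory allows finitely many levels of summability, whereas each application of $z^2$ doubles the level. We therefore use different domains and prove the uniqueness lemma that we need. Borel summability for certain linear equations with several holomorphic substitutions was proved by Ōuchi [13].

The paper is organized as follows. Section 2 describes the model, and Section 3 contains two lemmas from complex analysis. Section 4 proves that the condition is sufficient and Section 5 that it is necessary. Section 6 treats the mean-reverting recursion of [9]. Section 7 gives the nowhere analytic example.

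## 2. CONTROL MODEL

The discount rate space is $I=[d_1,d_2]$, with $0<d_1<d_2$. The following assumption is in force throughout.

**Assumption 2.1.** The function $R:I\times(0,\infty)\to I$ is measurable. Each map $R(\cdot,t)$ is strictly increasing. These maps extend holomorphically, with a common bound, to a common complex neighbourhood of $I$.

A *finite SMCM* with recursion $R$ consists of:

- a finite state space $X$ and finite non-empty control sets $A(x)$;
- a joint law $K(y,dt\mid x,a)$ on $X\times(0,\infty)$ for the next state and the sojourn time, with time marginal $G(dt\mid x,a)$;
- real immediate costs $D(x,a)$ and holding costs $d(x,a)$;
- one of the updates (1) and (2), where under (2) each $G(\cdot\mid x,a)$ is required to have finite support.

The two updates coincide when the sojourn times are deterministic, that is, when each $G(\cdot\mid x,a)$ is a point mass.

### 2.1. Interpretation

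At step $n$ the controller observes $(x_n,r_n)$ and chooses $a_n$. The pair $(x_{n+1},\delta_{n+1})$ is then drawn from $K$, and the rate is updated. As in [9], put

$$\Delta(x,r,a)=\int_0^\infty e^{-rt}G(dt\mid x,a),\qquad c(x,r,a)=D(x,a)+\frac{1-\Delta(x,r,a)}{r}\,d(x,a).$$

The optimal value, over all history-dependent randomized policies, is

$$V^*(x,r)=\inf_\pi E^\pi_{(x,r)}\sum_{n\ge0}e^{-S_n}c(x_n,r_n,a_n),\qquad S_n=\sum_{i<n}r_i\delta_{i+1}.$$

In a finite SMCM we always have $r_{n+1}=\phi(r_n)$ with $\phi$ in a finite set $\Phi$ of strictly increasing analytic maps. These are the maps $\int R(\cdot,t)G(dt\mid x,a)$ under (1), and the maps $R(\cdot,t)$ for the possible sojourn times under (2). We add the identity to $\Phi$.

Let $\mu(y,\phi\mid x,r,a)$ be the integral of $e^{-rt}K(y,dt\mid x,a)$ over the sojourn times for which the map used at $(x,a)$ is $\phi$. Define

$$Lu(x,r,a)=\sum_{y\in X}\sum_{\phi\in\Phi}\mu(y,\phi\mid x,r,a)\,u(y,\phi(r)).$$

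On the half-plane $\operatorname{Re}r>d_1/2$ the functions $c$ and $\mu$ are holomorphic and bounded, and

$$\sum_{y,\phi}|\mu(y,\phi\mid x,r,a)|\le\rho:=\max_{x',a'}\Delta(x',d_1/2,a')<1. \tag{3}$$

### 2.2. Policies and policy regions

By (3), the operator $Tu=\min_a\,(c+Lu)$ is a contraction in the supremum norm. We use the standard consequences (see [9], [10]). The value $V^*$ is the unique bounded fixed point of $T$. Let $A^*(x,r)$ be the set of controls attaining the minimum in $TV^*(x,r)$, called the *optimal controls*. A measurable selector is optimal from all initial pairs if and only if it always takes values in $A^*(x,r)$.

A *rule* is a selector $f\in\prod_xA(x)$ that ignores the rate. Write $c_f$ and $L_f$ for $c$ and $L$ with $a=f(x)$. The value of $f$ is $V_f=\sum_{k\ge0}L_f^kc_f$.

**Definition 2.2.** A model has *finitely many policy regions* if $I$ is a finite union of intervals, possibly single points, on each of which $A^*(x,\cdot)$ is constant for every $x$.

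Such a model has an optimal selector that uses the rate only through comparisons with finitely many thresholds.

**Definition 2.3.** A rate $\theta\in I$ is a *common equilibrium* of $R$ if, for every $t>0$, either $R(\cdot,t)$ is the identity or $\theta$ is its only fixed point in $I$.

## 3. TWO UNIQUENESS LEMMAS

In this section $C,\sigma>0$ and $\rho\in(0,1)$ are constants that may depend on the function considered. Compact intervals are non-degenerate.

**Definition 3.1.** For a compact interval $J$, let $\mathcal Q(J)$ be the set of real functions $u=\sum_{n\ge0}u_n$ on $J$ such that $u_n$ is holomorphic and bounded by $C\rho^n$ on

$$\{z\in\mathbb C:\operatorname{dist}(z,J)<\sigma/\log(n+2)\}.$$

A function is *piecewise* $\mathcal Q$ on $J$ if $J$ is a finite union of compact intervals $J'$ on each of which it belongs to $\mathcal Q(J')$.

The class $\mathcal Q$ contains the analytic functions and is closed under linear combinations and restrictions. By decreasing $\sigma$, one sees that it is also closed under multiplication by analytic functions and under $u\mapsto u\circ\phi$ for analytic $\phi:J'\to J$.

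**Lemma 3.2.** A function in $\mathcal Q(J)$ is identically zero or has finitely many zeros. Consequently, the minimum of finitely many piecewise $\mathcal Q$ functions is piecewise $\mathcal Q$.

**Proof.** Cauchy's estimates show that $u$ is smooth on $J$ and that

$$|u^{(k)}|\le C\,k!\,\sigma^{-k}\sum_{n\ge0}\rho^n\log^k(n+2).$$

Since $\log(n+2)\le\log(k+2)+n/(k+2)$, we have

$$\log^k(n+2)\le\log^k(k+2)\,e^{n/\log(k+2)}.$$

For large $k$ we have $\rho\, e^{1/\log(k+2)}\le\sqrt\rho$. Hence there is $C'$ with $|u^{(k)}|\le(C'k\log k)^k$ for all $k\ge2$.

Denjoy's theorem, a case of the Denjoy–Carleman theorem [11, Section 1.3], states that a smooth function with these bounds is identically zero if it vanishes with all its derivatives at one point. This happens at any accumulation point of zeros. The last assertion follows by applying the first to differences. □

The second lemma deals with an endpoint, where the domains shrink faster. Put

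$$\Gamma(b,\alpha)=\{\zeta\in\mathbb C\setminus\{b\}:|\arg(\zeta-b)|<\alpha\},\qquad \alpha_n=\frac2{\log n}.$$

The constant $2$ is chosen because it lies between $\pi/2$ and $\pi$. The lower bound is used in Lemma 3.4 and the upper bound in Lemma 4.1.

**Definition 3.3.** A function $u$ on $(0,e^{-b})$ has a *wedge expansion* if $u=\sum_{n\ge n_0}u_n$, where $n_0\ge8$, the $u_n$ are real, and, for some $\sigma\le e^{-b}$:

1. $\xi\mapsto u_n(e^{-\xi})$ extends holomorphically from $(b,\infty)$ to $\Gamma(b,\alpha_n)$;
2. $u_n$ extends holomorphically from $(0,\sigma/n)$ to the disc $|z|<\sigma/n$;
3. both extensions are bounded by $C\rho^n$.

**Lemma 3.4.** Suppose that $u$ has a wedge expansion. Then:

(i) $u\in\mathcal Q(J)$ for every compact interval $J\subset(0,e^{-b})$.

(ii) Either $u\equiv0$, or $u(z)=\kappa z^j+O(z^{j+1})$ as $z\downarrow0$, for some integer $j\ge0$ and some $\kappa\ne0$.

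**Proof.** (i) The distance from $-\log J$ to the boundary of $\Gamma(b,\alpha_n)$ is at least a constant times $1/\log n$, and the logarithm is Lipschitz near $J$.

(ii) After increasing $\rho$ and rescaling $u$, we may assume that $\rho=e^{-\gamma}$ with $0<\gamma\le1$, and that $C=1-\rho$.

*Step 1: an asymptotic expansion.* This step follows the Gevrey estimates in [15, Section 1.4]. The Taylor coefficients of $u_n$ at $0$ satisfy $|u_{n,j}|\le\rho^n(n/\sigma)^j$. For $0<z<e^{-b}$ put $\lambda=2nz/\sigma$. Then

$$\Big|u_n(z)-\sum_{j<k}u_{n,j}z^j\Big|\le3\rho^n\lambda^k.$$

For $\lambda\le1$ this follows by summing the tail of the Taylor series. For $\lambda>1$ it follows by bounding each term on the left.

Put $\kappa_j=\sum_nu_{n,j}$. Summing over $n$ and using $n^ke^{-\gamma n/2}\le(2k/\gamma)^k$, we find a constant $C_1$ such that

$$\Big|u(z)-\sum_{j<k}\kappa_jz^j\Big|\le C_1(C_1kz)^k,\qquad k\ge1.$$

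If some $\kappa_j\neq0$, we are done. Suppose that they all vanish. For small $z$, the choice $k=\lfloor1/(eC_1z)\rfloor$ gives $|u(z)|\le eC_1\exp(-1/(eC_1z))$. Therefore

$$M(s):=\sup_{s'\ge s}|u(e^{-b-s'})|\le\exp(-e^{s/2})\quad\text{for all large }s. \tag{4}$$

*Step 2: propagation of smallness.* We claim that there is $\Lambda_0$ such that, for all $s>0$ and $\Lambda\ge\Lambda_0$,

$$M(s)\le\exp(-e^{\Lambda})\quad\Longrightarrow\quad M(0.9\,s)\le\exp(-e^{0.91\Lambda}). \tag{5}$$

Let $n=\lfloor e^\Lambda\rfloor$ and $U(\zeta)=\sum_{j\le n}u_j(e^{-b-\zeta})$. Then $U$ is holomorphic and bounded by $1$ on $\Gamma(0,\alpha_n)$. On the positive axis it differs from $u(e^{-b-\zeta})$ by at most $\rho^n$. Hence $|U|\le e^{-n}+\rho^n\le2\rho^n$ on $[s,\infty)$.

The map $w\mapsto s(\sin w)^{2\alpha_n/\pi}$ sends the strip $0<\operatorname{Re}w<\pi$ into $\Gamma(0,\alpha_n)$, and the line $\operatorname{Re}w=\pi/2$ onto $[s,\infty)$. By the three-lines theorem,

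$$\big|U\big(s(\sin w)^{2\alpha_n/\pi}\big)\big|\le(2\rho^n)^{2w/\pi},\qquad0<w\le\pi/2.$$

A point $s'\in[0.9s,s]$ corresponds to a value $w$ with

$$w\ge\sin w=(s'/s)^{(\pi/4)\log n}\ge n^{-(\pi/4)\log(10/9)}\ge n^{-0.083}.$$

Thus, for large $n$,

$$|u(e^{-b-s'})|\le\rho^n+2\exp\big(-(2\gamma/\pi)\,n^{0.917}\big).$$

The right side does not depend on $s$, and it is at most $\exp(-e^{0.91\Lambda})$ for large $\Lambda$. This proves (5).

*Step 3: conclusion.* Fix $s_0>0$ and take $j$ large. Start from (4) at $s=0.9^{-j}s_0$ and apply (5) $j$ times. Every value of $\Lambda$ that occurs is at least $\Lambda^{(j)}=(0.91/0.9)^js_0/2$, which exceeds $\Lambda_0$ for large $j$. We obtain $M(s_0)\le\exp(-e^{\Lambda^{(j)}})$. Letting $j\to\infty$ gives $M(s_0)=0$, so $u\equiv0$. □

## 4. THE CONTROL PROBLEM WITH A COMMON EQUILIBRIUM RATE

Let $\theta$ be a common equilibrium, and fix a finite SMCM. If $R(\cdot,t)$ is not the identity, then $R(r,t)-r$ has no zero in $(\theta,d_2]$ and is non-positive at $d_2$. Hence $\theta<R(r,t)<r$ for $r>\theta$. Averaging over $t$ if necessary, we see that every $\phi\in\Phi$ other than the identity satisfies

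$$\phi(\theta)=\theta,\qquad\theta<\phi(r)<r\quad(\theta<r\le d_2). \tag{6}$$

The reversed inequalities hold on $[d_1,\theta)$, so the rate never crosses $\theta$. We assume $\theta<d_2$ and treat $r=\theta+z$ with $z>0$. The other side is treated in the same way, with $r=\theta-z$.

### 4.1. Complex orbits of the rate

For $\phi\in\Phi$ put $\psi(z)=\phi(\theta+z)-\theta$. Write $z=e^{-\zeta}$ and $\zeta=\xi+i\eta$. Near $0$ we have $\psi(z)=z^me^{-H_0(z)}$, where $m\ge1$ and $H_0$ is holomorphic and real on the real axis. Thus, for large $\xi$,

$$\psi(e^{-\zeta})=e^{-g(\zeta)},\qquad g(\zeta)=\zeta+v(\zeta),\qquad v(\zeta)=(m-1)\zeta+H_0(e^{-\zeta}).$$

For the identity, $v=0$. If $m=1$ and $\phi$ is not the identity, then (6) gives $H_0(z)>0$ for small $z>0$, so $H_0(z)=z^pe^{H(z)}$ with an integer $p\ge0$. Hence every non-zero $v$ has one of the forms

$$v(\zeta)=(m-1)\zeta+H(e^{-\zeta}),\quad m\ge2, \tag{7}$$

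$$v(\zeta)=\exp\big(-p\zeta+H(e^{-\zeta})\big),\quad p\ge0, \tag{8}$$

with $H$ holomorphic near $0$ and real on the real axis. As $\Phi$ is finite, there is one constant $C>0$ such that, for large $\xi$,

$$|H(e^{-\zeta})|\le C,\qquad|\operatorname{Im}H(e^{-\zeta})|\le Ce^{-\xi}|\eta|. \tag{9}$$

Fix $b$ so large that, for all $\xi\ge b-1$, these formulas hold and

$$\xi\ge C+1,\qquad C\xi e^{-\xi}\le\tfrac12,\qquad e^{-\xi}<\min\{d_1/2,\,d_2-\theta\},\qquad(p+C)e^{C-p\xi}\le1.$$

The last inequality is required for each exponent $p\ge1$ that occurs in (8). Fix $n_0$ such that $\alpha_n\le1/10$ and $e^Cn^{-5/4}\le n^{-1}\sin\alpha_n$ for all $n\ge n_0$.

**Lemma 4.1.** For $n\ge n_0$ and $b'\in[b-1,b]$, each map $g$ sends $\Gamma(b',\alpha_n)$ into $\Gamma(b'-1/n,\alpha_n)$.

**Proof.** Write $\alpha=\alpha_n$, so that $\tan\alpha\le1.01\,\alpha$. Let $\zeta\in\Gamma(b',\alpha)$. By symmetry we may assume $\eta\ge0$. Then $\eta\le(\xi-b')\tan\alpha\le\xi\tan\alpha$, and (9) gives

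$$|\operatorname{Im}H(e^{-\zeta})|\le\tfrac12\tan\alpha\le\alpha.$$

We shall use that $\Gamma(b',\alpha)$ is invariant under adding any point of the closed cone $\overline{\Gamma(0,\alpha)}$.

In case (7),

$$|\operatorname{Im}v|\le[(m-1)(\xi-b')+1]\tan\alpha,\qquad\operatorname{Re}v\ge(m-1)\xi-C\ge(m-1)(\xi-b')+1.$$

So $v$ lies in the closed cone. The same is true in case (8) with $p=0$. In both cases $g(\zeta)\in\Gamma(b',\alpha)$, which suffices.

Now consider (8) with $p\ge1$. If $p\xi\ge\frac54\log n$, then $|v|\le e^Cn^{-5/4}\le n^{-1}\sin\alpha$. Hence $v+1/n$ lies in the closed cone, and $g(\zeta)\in\Gamma(b'-1/n,\alpha)$.

If $p\xi<\frac54\log n$, then $p\eta\le p\xi\tan\alpha\le2.525$. The argument $\vartheta=-p\eta+\operatorname{Im}H(e^{-\zeta})$ of $v$ therefore satisfies $-\pi<\vartheta-\alpha\le0$. It follows that $\operatorname{Im}(e^{-i\alpha}v)\le0$, and so

$$\operatorname{Im}\big(e^{-i\alpha}(g(\zeta)-b')\big)<0.$$

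Moreover,

$$|\operatorname{Im}v|\le|v|\,|\vartheta|\le e^{C-p\xi}(p+C)\eta\le\eta,$$

so $\operatorname{Im}g(\zeta)\ge0$. Together these give $0\le\arg(g(\zeta)-b')<\alpha$. □

### 4.2. Rates near the equilibrium

For a rule $f$ put

$$B_f(x,r,a)=c(x,r,a)+LV_f(x,r,a)-V_f(x,r).$$

**Proposition 4.2.** There are $\varepsilon\in(0,d_2-\theta)$ and a rule $f$ such that $V^*=V_f$ on $X\times(\theta,\theta+\varepsilon]$, and each $A^*(x,\cdot)$ is constant on $(\theta,\theta+\varepsilon]$. Moreover, $V^*(x,\cdot)\in\mathcal Q(J)$ for every compact interval $J\subset(\theta,\theta+\varepsilon]$.

**Proof.** We first show that, for every rule $f$, the functions $V_f(x,\theta+z)$ and $B_f(x,\theta+z,a)$ of $z$ have wedge expansions.

Let $n\ge n_0$. By Lemma 4.1, every composition of at most $n$ maps $g$ sends $\Gamma(b,\alpha_n)$ into the half-plane $\xi>b-1$, where $|e^{-\zeta}|<d_1/2$.

Next, $0\le\psi'(0)\le1$, so there is $C'$ with $|\psi(z)|\le|z|(1+C'|z|)$ near $0$ for all the maps $\psi$. Choose $\sigma\le e^{-b}$ so small that this holds for $|z|\le2\sigma$, that $e^{2C'\sigma}\le2$, and that $2\sigma<d_1/2$. By induction, every composition of at most $n$ maps $\psi$ sends the disc $|z|<\sigma/n$ into the disc $|z|<2\sigma/n$.

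In the series for $V_f$ or $B_f$, let $u_{n_0+k}$ be the sum of the terms that contain exactly $k$ applications of $L$. There are at most two such terms. They involve compositions of at most $k$ maps. On both domains just described, with $n=n_0+k$, all the rates that occur therefore have real part greater than $d_1/2$. By (3), $u_{n_0+k}$ is holomorphic there and bounded by a constant times $\rho^k$. These are the required expansions.

There are finitely many triples $(f,x,a)$. By Lemma 3.4, there is $\varepsilon\in(0,e^{-b})$ such that each $B_f(x,\cdot,a)$ is identically zero, strictly positive, or strictly negative on $J_0=(\theta,\theta+\varepsilon]$.

The rest is policy improvement, as in [2]. Choose $f$ minimizing $\sum_xV_f(x,\theta+\varepsilon)$. Suppose that $B_f(x,\cdot,a)<0$ on $J_0$ for some $(x,a)$. Let $f'$ agree with $f$ except that $f'(x)=a$, and put $\widetilde B(y,r)=B_f(y,r,f'(y))$. Then

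$$V_{f'}-V_f=\sum_{k\ge0}L_{f'}^k\widetilde B.$$

The interval $J_0$ is invariant by (6), and $\widetilde B\le0$ on $X\times J_0$, with strict inequality at the state $x$. Hence $V_{f'}\le V_f$ there, strictly at $x$. This contradicts the choice of $f$.

So $B_f\ge0$ for all rates in $J_0$, and $TV_f=V_f$ on the invariant set $X\times J_0$. By contraction, $V_f=V^*$ there. On this set $A^*(x,r)=\{a:B_f(x,r,a)=0\}$, which does not depend on $r$. The last assertion is Lemma 3.4(i). □

### 4.3. All rates

**Theorem 4.3.** Under Assumption 2.1, if $R$ has a common equilibrium, then every finite SMCM with recursion $R$ has finitely many policy regions.

**Proof.** Take $\varepsilon$ from Proposition 4.2. By (6) and compactness, there is $h>0$ such that $\phi(r)\le r-h$ on $[\theta+\varepsilon,d_2]$ for all $\phi\in\Phi\setminus\{\mathrm{id}\}$. Put $\varrho_j=\min\{\theta+\varepsilon+jh,\,d_2\}$.

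We prove by induction that each $V^*(x,\cdot)$ is piecewise $\mathcal Q$ on every compact subinterval of $(\theta,\varrho_j]$. For $j=0$ this is Proposition 4.2. Assume it for some $j$ with $\varrho_j<d_2$, and let $J=[\varrho_j,\varrho_{j+1}]$. Every $\phi\ne\mathrm{id}$ in $\Phi$ maps $J$ increasingly onto a compact subinterval of $(\theta,\varrho_j]$. Therefore

$$\tilde c(x,r,a)=c(x,r,a)+\sum_y\sum_{\phi\ne\mathrm{id}}\mu(y,\phi\mid x,r,a)V^*(y,\phi(r))$$

is piecewise $\mathcal Q$ on $J$.

For a rule $f$, let $P_f(r)$ be the matrix with entries $\mu(y,\mathrm{id}\mid x,r,f(x))$. It is non-negative and analytic in $r$, and its row sums are at most $\rho$. For each $r$, the optimality equation says that

$$V^*(\cdot,r)\le\tilde c_f(\cdot,r)+P_f(r)V^*(\cdot,r)$$

for all rules $f$, with equality for at least one. Hence, componentwise,

$$V^*(\cdot,r)=\min_f\,(\mathrm{Id}-P_f(r))^{-1}\tilde c_f(\cdot,r).$$

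By Lemma 3.2, this is piecewise $\mathcal Q$ on $J$. The induction reaches $d_2$ in finitely many steps.

It follows that $(c+LV^*)(x,\cdot,a)-V^*(x,\cdot)$ is piecewise $\mathcal Q$ on $[\theta+\varepsilon,d_2]$. Its zeros are the rates at which $a$ is optimal in state $x$, and by Lemma 3.2 they form a finite union of points and intervals. Proposition 4.2 covers $(\theta,\theta+\varepsilon]$. The same argument applies to $[d_1,\theta)$, and $\{\theta\}$ is one further region. □

**Remark 4.4.** Suppose also that no $R(\cdot,t)$ is the identity. After $N\ge(d_2-\theta)/h$ steps, every rate that starts above $\theta$ lies in $(\theta,\theta+\varepsilon]$. Hence $V^*=T^NV_f$ on $X\times(\theta,d_2]$, with $f$ as in Proposition 4.2, and similarly below $\theta$. The $\epsilon$-optimal policies of [9, Proposition 4.7] consist of a finite-horizon solution followed by a fixed tail. Here that construction is exactly optimal if the tail is $f$ and $V_f$ is used as the terminal cost.

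## 5. THE CONTROL PROBLEM WITHOUT A COMMON EQUILIBRIUM RATE

Fix $t_0,t_1>0$ and an integer $N\ge1$. For $i=0,1$ put

$$\phi_i=R(\cdot,t_i),\qquad h_i=\phi_i^N,\qquad\beta_i(r)=\exp\Big(-t_i\sum_{j=0}^{N-1}\phi_i^j(r)\Big),$$

where powers denote iterates. Let $\mathcal L$ be the space of functions $D_1+D_2e^{-t_0r}$. An element of $\mathcal L$ is determined by its value and derivative at one point. These can be prescribed freely, and the element depends continuously on them and on the point.

**Lemma 5.1.** Let $q\in(0,1)$, $\ell,\ell_0\in\mathcal L$ and $W=\min\{0,\ell_0\}$. Let $Y$ be the unique bounded solution on $I$ of

$$Y(r)=\frac12\sum_{i=0}^1\beta_i(r)\big[(1-q)W(h_i(r))-qY(h_i(r))\big]. \tag{10}$$

There is a finite SMCM with deterministic sojourn times and a state $x_*$ with $A(x_*)=\{0,1\}$ such that

$$A^*(x_*,r)=\{0\}\ \text{ if }(Y-\ell)(\phi_0(r))<0,\qquad A^*(x_*,r)=\{1\}\ \text{ if }(Y-\ell)(\phi_0(r))>0.$$

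Its numbers of states and controls depend only on $N$.

**Proof.** All holding costs are zero. Unless stated otherwise, a state has one control, the immediate cost is zero, and the sojourn time is $t_0$.

Let $o$ be an absorbing state, which has value $0$. A control has total cost $D_1+D_2e^{-t_0r}$ if it costs $D_1$ and leads to an auxiliary state that costs $D_2$ and leads to $o$. In this way we obtain a state $x_\ell$ with value $\ell$, and a state $x_W$ with two controls and value $W$.

Add states $(e,i,j)$, with $e,i\in\{0,1\}$ and $1\le j\le N$, whose sojourn time is $t_i$. Let $\nu_e$ be the uniform law on $\{(e,0,1),(e,1,1)\}$. For $j<N$, the state $(e,i,j)$ leads to $(e,i,j+1)$. From $(e,i,N)$, with probability $q$ the next state is drawn from $\nu_{1-e}$. Otherwise it is $x_W$ if $e=0$, and $o$ if $e=1$. The difference between the $\nu_0$-mean and the $\nu_1$-mean of $V^*(\cdot,r)$ satisfies (10), so it equals $Y(r)$.

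At $x_*$, control $0$ leads with equal probabilities to $o$ or to a state drawn from $\nu_0$. Control $1$ leads with equal probabilities to $x_\ell$ or to a state drawn from $\nu_1$. The cost of control $0$ minus that of control $1$ is $\frac12e^{-t_0r}(Y-\ell)(\phi_0(r))$. □

**Theorem 5.2.** Under Assumption 2.1, suppose that $R$ has no common equilibrium. Then there are a finite SMCM with deterministic sojourn times, a state $x_*$, and an infinite monotone sequence of rates along which $A^*(x_*,\cdot)$ alternates between $\{0\}$ and $\{1\}$.

**Proof.** By Lemma 5.1, it suffices to make $Y-\ell$ alternate in sign along a monotone sequence in $\phi_0(I)$. Every $R(\cdot,t)$ has a fixed point, so there are two cases.

*Case 1: some $\phi_0=R(\cdot,t_0)\ne\mathrm{id}$ has more than one fixed point.* By analyticity there are finitely many, and $\phi_0$ is a homeomorphism of the interval between two consecutive ones. Take $s$ inside this interval. The orbit $s_j=\phi_0^j(s)$, $j\in\mathbb Z$, is strictly monotone.

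Let $t_1=t_0$, $N=1$, $\ell=0$ and $\ell_0(r)=\pm(e^{-t_0r}-e^{-t_0s})$. Choose the sign so that $W(s_1)<0$. Then $W(s_j)=0$ for $j\le0$. Equation (10) gives $\|Y\|\le\|W\|$, and hence $Y(s_0)<0$ if $q$ is small. It also gives

$$Y(s_{j-1})=-q\,\beta_0(s_{j-1})\,Y(s_j),\qquad j\le0. \tag{11}$$

So $Y$ alternates in sign along $s_0,s_{-1},s_{-2},\dots$

*Case 2: two maps $\phi_i=R(\cdot,t_i)$ have unique fixed points $\theta_0<\theta_1$.* We produce convex and concave corners of $Y$ that are dense in a Cantor-like set. We then choose a tangent $\ell$ that crosses $Y$ infinitely often.

The orbits of $d_1$ and $d_2$ under $\phi_i$ are monotone and converge to $\theta_i$. Fix $N$ with $\max h_0(I)<\min h_1(I)$. For a binary word $w=i_1\dots i_k$ put $h_w=h_{i_1}\circ\dots\circ h_{i_k}$ and $I_w=h_w(I)$. The intervals $I_w$ for words of one length are disjoint and lexicographically ordered.

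For $\omega\in\{0,1\}^{\mathbb N}$, let $I_\omega$ be the intersection of the $I_w$ over the prefixes $w$ of $\omega$. These are disjoint non-empty intervals, so all but countably many are single points. The maps $h_w$ have countably many critical values in total. Hence almost every fair coin-tossing sequence $\omega^*$ has the following properties:

- $I_{\omega^*}$ is a single point $s$;
- $s$ is not a critical value of any $h_w$;
- every finite word occurs in $\omega^*$ at infinitely many even and infinitely many odd positions.

Fix such an $\omega^*$, and let $\omega^k$ be the sequence obtained by deleting its first $k$ symbols. The prefix $w$ of $\omega^*$ of length $k$ satisfies $h_w(I_{\omega^k})=\{s\}$, so $I_{\omega^k}$ is a single point $s_k$. Since $\omega^*$ is not eventually periodic, the points $s_k$ are distinct and interior to $I$.

Take $\ell_0(r)=e^{-t_0r}-e^{-t_0s}$. Iterating (10) gives

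$$Y=(1-q)\sum_{k\ge1}(-q)^{k-1}2^{-k}\sum_{|w|=k}\beta_w\cdot(W\circ h_w), \tag{12}$$

where $\beta_w$ is the product of the $k$ factors $\beta_i$ along the orbit. Each $\beta_w$ is analytic with values in $(0,1]$. There is $C>1$ such that $|\beta_w'|,|h_w'|\le C^k$ for $|w|=k$. Fix $q<1/C$. Then (12) and the corresponding series of one-sided derivatives converge uniformly.

The function $W$ is $C^1$ except at $s$, where its derivative jumps down. Among the words of length $k$, only the prefix $w$ of $\omega^*$ has $s\in I_w$. For this word, $W\circ h_w$ has exactly one corner, at $s_k$. Its derivative jumps down there, because $h_w'(s_k)>0$.

Consequently $Y$ is differentiable on $I\setminus\{s_k:k\ge1\}$, and $Y'$ is continuous on this set. At $s_k$ the one-sided derivatives of $Y$ are the one-sided limits of $Y'$, and

$$(-1)^k\big(Y'(s_k+)-Y'(s_k-)\big)>0. \tag{13}$$

Let $\Sigma$ be the set of $\omega\notin\{\omega^k:k\ge1\}$ for which $I_\omega$ is a single point $p(\omega)$. Its complement in $\{0,1\}^{\mathbb N}$ is countable, so $\Sigma$ is dense and is a Baire space. For $\omega\in\Sigma$, let $\ell_\omega\in\mathcal L$ have the same value and derivative as $Y$ at $p(\omega)$. Both $p(\omega)$ and $\ell_\omega$ are continuous on $\Sigma$. Therefore the sets

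$$U_n^\pm=\{\omega\in\Sigma:\ \pm(Y-\ell_\omega)(r)>0\text{ for some }r\in I\cap(p(\omega)-1/n,\,p(\omega))\}$$

are open in $\Sigma$.

We show that they are dense. Given a word $w$ and a sign, choose $k\ge1$ such that $(-1)^k$ has that sign and $\omega^k$ begins with $w$. Let $\tilde\ell\in\mathcal L$ have value $Y(s_k)$ and derivative $Y'(s_k+)$ at $s_k$. By (13), there is $r\in I\cap(s_k-1/n,s_k)$ with $(-1)^k(Y-\tilde\ell)(r)>0$.

Since $\omega^k$ contains infinitely many zeros, it is the limit of a sequence of lexicographically larger elements $\omega\in\Sigma$. Along this sequence $p(\omega)$ tends to $s_k$ from the right, and $\ell_\omega\to\tilde\ell$. Its terms eventually begin with $w$ and belong to $U_n^\pm$ with the given sign. This proves density.

By Baire's theorem, some $\omega\in\Sigma$ beginning with $01$ belongs to all the sets $U_n^\pm$. Take $\ell=\ell_\omega$. Then $Y-\ell$ takes both signs at points arbitrarily close to $p(\omega)$ on its left. The point $p(\omega)\in I_{01}$ lies to the right of $I_{00}$, so a left neighbourhood of it is contained in $I_0\subset\phi_0(I)$. This gives the required sequence. □

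Theorems 4.3 and 5.2 together give the characterization.

**Corollary 5.3.** Under Assumption 2.1, the following are equivalent:

(a) $R$ has a common equilibrium.

(b) Every finite SMCM with recursion $R$ has finitely many policy regions.

(c) Every finite SMCM with recursion $R$ and deterministic sojourn times has an optimal selector that is a step function of the rate, with finitely many steps.

## 6. AN EXAMPLE WITH MEAN-REVERTING DISCOUNT RATES

Let $\kappa>0$, let $\theta(\cdot)$ be a measurable function with values in $I$, and put

$$R(r,t)=\theta(t)+(r-\theta(t))e^{-\kappa t}.$$

For constant $\theta$ this is the time-homogeneous case of the recursion that [9, Section 5] derives from the Vasicek equation [19]. Assumption 2.1 holds. By Corollary 5.3, all finite SMCMs have finitely many policy regions if and only if $\theta(\cdot)$ is constant. In particular, contractivity of all the maps is not sufficient.

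In the two remarks below, $\theta$ is constant and $\theta<s<d_2$.

**Remark 6.1.** The number of regions cannot be bounded in terms of the numbers of states and controls alone, even with unit sojourn times. Apply Lemma 5.1 with $t_0=t_1=N=1$, $\ell=0$ and $\ell_0(r)=e^{-s}-e^{-r}$. Put $s_j=\theta+(s-\theta)e^{-\kappa j}$. For small $q$ we have $Y(s_0)<0$, and (11) holds as long as $s_{j-1}\le d_2$. So a model of fixed size has at least

$$\Big\lfloor\frac1\kappa\log\frac{d_2-\theta}{s-\theta}\Big\rfloor$$

policy regions. This tends to infinity as $\kappa\downarrow0$.

**Remark 6.2.** Under the update (2), the requirement of finite support cannot simply be dropped. Keep the states $x_W$ and $o$ of Remark 6.1, so that $W<0$ below $s$ and $W=0$ on $[s,d_2]$. Choose $0<\tau_1<\tau_2<\cdots$ such that $\varrho_k:=\theta+(s-\theta)e^{\kappa\tau_k}\le d_2$ for all $k$.

Add a state with two controls $i=0,1$ of zero cost. For each $j\equiv i\pmod2$, control $i$ leads with probability $\lambda_j>0$ to $x_W$ after the time $\tau_j$. With the remaining probability it leads to $o$. At the rate $\varrho_k$, the costs of the two controls differ by

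$$\sum_{j>k}(-1)^j\lambda_je^{-\varrho_k\tau_j}\,W(R(\varrho_k,\tau_j)),$$

and all the values of $W$ in this sum are negative. Choose the $\lambda_j$ inductively, decreasing so fast that the term $j=k+1$ dominates for every $k$. Then the optimal control alternates along $(\varrho_k)$. Under the update (1), the same data give finitely many regions, by Theorem 4.3.

## 7. A MODEL WITH A NOWHERE ANALYTIC VALUE FUNCTION

Let $I=[\frac12,1]$ and $z=r-\frac12$. Define

$$R(r,1)=\tfrac12+z^2,\qquad R(r,t)=\tfrac12+\frac z{1+z}\quad(t\ne1).$$

Assumption 2.1 holds, and $\theta=\frac12$ is a common equilibrium.

Take the update (1), two states, one control in each, and no holding costs. State $2$ is absorbing, with immediate cost $1$ and exponential sojourn time of parameter $\frac12$. State $1$ has cost $0$ and sojourn time $1$, and leads to either state with probability $\frac12$. The values $U(z)=V^*(2,r)$ and $V(z)=V^*(1,r)$ satisfy

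$$U(z)=1+\frac1{2(1+z)}\,U\Big(\frac z{1+z}\Big),\qquad V(z)=\tfrac12e^{-1/2-z}\big[V(z^2)+U(z^2)\big].$$

Hence $U(z)=\sum_{n\ge0}2^{-n}/(1+nz)$, and

$$V(z)=\sum_{k\ge1}\sum_{n\ge0}\frac{2^{-n}\beta_k(z)}{1+nz^{2^k}},\qquad\beta_k(z)=2^{-k}\exp\Big(-\sum_{i=0}^{k-1}\big(\tfrac12+z^{2^i}\big)\Big). \tag{14}$$

The functions $\beta_k$ have no zeros and are $O(2^{-k})$, uniformly on compact subsets of the unit disc. By Proposition 4.2 and the equation for $V$, the function $V$ is smooth on $(0,\frac12]$.

**Proposition 7.1.** $V$ is analytic at no point of $(0,\frac12)$.

**Proof.** We clear denominators and apply the two-constants theorem, a standard device in rational approximation.

Suppose that $V$ extends holomorphically to a neighbourhood of a closed disc $B$ with centre $z_0$ and real diameter $[\varrho_1,\varrho_2]\subset(0,\frac12)$. Shrink $B$ so that $\varrho_2^2<\varrho_1$. The points $n^{-1/2^k}e^{i\pi/2^k}$, with $n=\lceil z_0^{-2^k}\rceil$, tend to $z_0$ as $k\to\infty$. Fix one of them in the interior of $B$, and call it $z_1$, with indices $(k_1,n_1)$.

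The number $z_1^{2^k}$ is non-real for $k<k_1$, equals $-1/n_1$ for $k=k_1$, and is positive for $k>k_1$. Therefore $1+nz_1^{2^k}$ vanishes only for $(k,n)=(k_1,n_1)$, and it has modulus at least $1$ for all but finitely many pairs $(k,n)$.

For large $m$ put

$$N'=\lceil2\varrho_1^{-2^m}\rceil,\qquad N=\lfloor\tfrac12\varrho_2^{-2^{m+1}}\rfloor,\qquad P(z)=\prod_{k=1}^m\prod_{n=1}^{N'}(1+nz^{2^k}).$$

Since $\varrho_2^2<\varrho_1$, we have $(1+N')^{mN'}=e^{o(N)}$ as $m\to\infty$. This quantity bounds $P$ and all its subproducts on $B$.

Let $V_N$ be the part of (14) with $n\le N$. On $B$, each denominator in $V_N$ that is not a factor of $P$ has modulus at least $\frac12$. Indeed, $|nz^{2^k}|\ge2$ if $k\le m$ and $n>N'$, while $|nz^{2^k}|\le\frac12$ if $k>m$ or $n=0$.

Thus $F=P\cdot(V-V_N)$ is holomorphic inside $B$, with $|F|\le e^{o(N)}$ there and $|F|\le2^{-N}e^{o(N)}$ on the real diameter. The two-constants theorem [14, Section 4.3], applied in the upper half of $B$, gives

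$$|F(z_1)|\le2^{-\gamma N}e^{o(N)}\to0,$$

where $\gamma>0$ is the harmonic measure of the diameter at $z_1$. On the other hand,

$$F(z_1)=-2^{-n_1}\beta_{k_1}(z_1)\prod_{\substack{1\le k\le m,\ 1\le n\le N'\\(k,n)\ne(k_1,n_1)}}\big(1+nz_1^{2^k}\big),$$

which is bounded away from zero as $m\to\infty$. This is a contradiction. □
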